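# MINTY VARIATIONAL PRINCIPLE WITHOUT PSEUDOCONVEXITY AT TRADE-OFF POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Minty variational principle for weak minimizers is known for pseudoconvex vector functions and can fail for quasiconvex ones. Let $f$ be a continuous function from an open convex subset of $\mathbb R^n$ to a finite-dimensional space, ordered by any pointed closed convex cone with nonempty interior, and let all positive linear scalarizations of $f$ be quasiconvex. A trade-off point is one that is not an ideal minimizer on any half-space bounded by a hyperplane through it. For convex feasible sets with nonempty interior, we prove that a trade-off point solves the Minty inequality locally if and only if it is a local weak minimizer. Under semistrict quasiconvexity the equivalence is global. Ordinary cone-quasiconvexity suffices for irreducible symmetric cones, such as the positive semidefinite cone, and does not suffice for any decomposable cone. We also disprove a conjecture of Crespi, Ginchev and Rocca on ideal minimizers of set-valued functions, and prove it under an added one-sided closedness condition.

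**Key words:** *Minty variational principle, quasiconvex vector functions, non-polyhedral cones, rank-one theorem, set-valued variational inequalities*

**Mathematics Subject Classification:** *49J40, 90C29, 26B25, 49J53*

## 1 Introduction

Let $\phi$ be a radially lower semicontinuous real function on a convex set $K$, with lower Dini derivative $\phi'_-$. By the *Minty variational principle* (MVP, for short) [17, 7], every solution $x^0$ of the *variational inequality* (VI, for short)
$$\phi'_-(x,x^0-x)\le 0,\quad x\in K,$$
minimizes $\phi$ on $K$. This requires no convexity of $\phi$.

For weak minimizers of vector functions, convexity enters. Giannessi [15] obtained a vector MVP for convex functions, and Yang, Yang and Teo [20] for pseudoconvex ones; see [3] for a nonsmooth version. Crespi, Ginchev and Rocca treated nonsmooth pseudoconvex functions and general cones in [8], and set-valued functions and polyhedral cones in [9]. Crespi, Rocca and Schrage [11] reached infinite dimensions when all positive scalarizations are convex, or both pseudoconvex and pseudoconcave. For quasiconvex functions the principle can fail ([8], [9, Example 4.6]). The paper [9] raises the questions of going beyond pseudoconvexity and beyond polyhedral cones.

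We do both for continuous single-valued functions in finite dimensions. In the counterexample of [9], the spurious solution minimizes all criteria at once on a half-line. Call a point a *trade-off point* if it does not minimize all criteria at once on any half-space having it on the boundary. Our main result, Theorem 5.1, holds for every pointed ordering cone and every convex feasible set, both with nonempty interior:

*If all positive linear scalarizations are quasiconvex, then a trade-off point is a local solution of the Minty VI exactly when it is a local weak minimizer. If the extreme scalarizations are also semistrictly quasiconvex, the word "local" can be dropped.*

The trade-off condition cannot be omitted for any cone of dimension at least two (Example 5.3). Among symmetric cones, convexity of the vector level sets is a sufficient hypothesis exactly for the irreducible ones (Corollary 5.5). In this respect the semidefinite order behaves better than the Pareto order.

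The reason is a regularity property (Theorem 4.6). Near a trade-off point which is not a local weak minimizer, the function belongs to $W^{1,1}$, is nowhere locally constant, and is pseudoconvex at almost every point where its derivative is nonzero. The Sobolev regularity comes from Alberti's rank-one theorem [1]. The main difficulty is that a non-polyhedral cone may have a continuum of extreme scalarizations, and a different one might be stationary at each point. We exclude this by estimating volumes of order intervals. The closest precedents known to us are the theorem of Debreu and Koopmans [13] on separable quasiconvex sums and its application to vector functions in [4]. These depend on a separable structure, which is absent here.

Section 3 is independent of the above. It settles Conjecture 3.11 of [9], on ideal minimizers of set-valued functions with possibly nonconvex values. The linear scalarizations used in [9, 10] detect only the convex hulls of such values.

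## 2 Preliminaries

Throughout, $K$ is a convex subset of a real linear space $X$, and $Y$ is a normed space of finite dimension $m$. The cone $C\ne Y$ is closed and convex with nonempty interior, and $y\le z$ means $z-y\in C$. We write $C'$ for the positive polar cone, $\operatorname{extd}C'$ for its extreme directions and $\Gamma$ for a compact base of $C'$. A vector lies in $\operatorname{int}C$ exactly when all $\xi\in\Gamma$, or equivalently all $\xi\in\operatorname{extd}C'$, are positive on it. If $C$ is pointed, then $\operatorname{int}C'\neq\emptyset$ and order intervals are compact. Open balls are denoted by $B(x,\rho)$.

As in [9], $\tilde Y$ is the compact space obtained by adding to $Y$ one point $v_\infty$ for each ray $\mathbb R_+v$. Thus $y_k\to v_\infty$ means that $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to v/\|v\|$. The closure of $C$ in $\tilde Y$ is $\tilde C$, and $\operatorname{int}\tilde C=\operatorname{int}C\cup\{v_\infty\mid v\in\operatorname{int}C\}$.

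For a *set-valued function* (svf, for short) $F:K\rightsquigarrow Y$, a point $y\in F(x)$ and a feasible direction $u$, put
$$F'(x,y;u)=\operatorname*{Limsup}_{t\to0^+}\frac1t\big(F(x+tu)-y\big)\subset\tilde Y .$$
This set is nonempty. For a single-valued $f$ we write $f'(x,u)$. We study the following two VI from [9], called a-VI and w-vi:
$$\forall y\in F(x):\ F'(x,y;x^0-x)\cap(-\tilde C)\ne\emptyset,\quad x\in K,\tag{2.1}$$
$$f'(x,x^0-x)\not\subset\operatorname{int}\tilde C,\quad x\in K.\tag{2.2}$$
The scalarizations are $\phi_\xi(x)=\inf_{y\in F(x)}\langle\xi,y\rangle$ and $\phi_\xi(x)=\langle\xi,f(x)\rangle$, respectively.

**Definition 2.1.** A point $x^0\in K$ is an *a-minimizer* (ideal minimizer) of $f$ on $K$ if $f(x^0)\le f(x)$ for all $x\in K$. It is a *w-minimizer* (weak minimizer) if $f(x)\notin f(x^0)-\operatorname{int}C$ for all $x\in K$. *Local* w-minimizers and *local* solutions of (2.2) are defined by restricting $x$ to a neighbourhood of $x^0$ in $K$.

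**Definition 2.2.** The function $f$ is *$C$-quasiconvex* if all sets $\{x\mid f(x)\le y\}$ are convex. It is *$*$-quasiconvex* [16] if $\phi_\xi$ is quasiconvex for every $\xi\in C'$. A real function $\phi$ is *semistrictly quasiconvex* if $\phi(x')<\phi(x)$ implies $\phi<\phi(x)$ on the open segment between $x$ and $x'$.

**Theorem 2.3** ([5]). *A function $f:K\to Y$ is $C$-quasiconvex if and only if $\phi_\xi$ is quasiconvex for all $\xi\in\operatorname{extd}C'$.*

The next known property is Tanaka's natural quasiconvexity [19]; see also [4].

**Lemma 2.4.** *If $f$ is $*$-quasiconvex and $x\in[x^1,x^2]$, then $f(x)\le(1-\lambda)f(x^1)+\lambda f(x^2)$ for some $\lambda\in[0,1]$.*

*Proof.* Otherwise the segment $[f(x^1),f(x^2)]-f(x)$ can be strictly separated from $C$. This gives $\xi\in C'$ with $\phi_\xi(x)>\max\{\phi_\xi(x^1),\phi_\xi(x^2)\}$. □

## 3 Set-valued VI and a-minimizers

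In this section $F$ has nonempty compact values.

**Definition 3.1** ([9]). The point $x^0\in K$ is a *set a-minimizer* if $F(x)\subset F(x^0)+C$ for all $x\in K$. The svf $F$ has the *a-IAR* (increasing along rays) property at $x^0$ if $F(x)\subset F(x+t(x^0-x))+C$ for all $x\in K$ and $t\in[0,1]$.

Conjecture 3.11 of [9] assumes that all $\phi_\xi$, $\xi\in C'$, are lower semicontinuous along the rays from $x^0$, and that (2.1) holds in the stronger form
$$\forall y\in F(x):\ F'(x,y;x^0-x)\cap\big((-C)\cup(-\operatorname{int}\tilde C)\big)\ne\emptyset,\quad x\in K.\tag{3.1}$$
It predicts that $x^0$ is a set a-minimizer. This is false.

**Example 3.2.** Take $K=[0,1]$, $C=\mathbb R^2_+$ and $x^0=0$. Let $F(0)=\{(1,0),(0,1)\}$, and let $F(x)$ be the segment joining these points for $x>0$. Each $\phi_\xi$ is constant, and $0\in F'(x,y;-x)$ for all $y\in F(x)$. However, $(\frac12,\frac12)\in F(1)$ does not belong to $F(0)+C$.

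**Definition 3.3.** We call $F$ *inward closed* at $x^0$ if the following holds for every $u\in X$. Whenever $t_k\ge t\ge0$, $t_k\to t$, $x^0+t_ku\in K$, $y_k\in F(x^0+t_ku)+C$ and $y_k\to y$, we have $y\in F(x^0+tu)+C$.

**Theorem 3.4** (MVP for a-VI). *Let $x^0\in K$.*

$1^0$ *If $F$ has the a-IAR property at $x^0$, then $x^0$ solves (2.1) and $F$ is inward closed at $x^0$.*

$2^0$ *Let $x^0$ solve (2.1) and let $F$ be inward closed at $x^0$. Assume that either*

*(i) (3.1) holds, or*

*(ii) $C$ is pointed and each $\phi_\xi$, $\xi\in C'$, is bounded below on each segment $[x^0,x]\subset K$.*

*Then $F$ has the a-IAR property at $x^0$, and $x^0$ is a set a-minimizer.*

*Proof.* $1^0$. The sets of difference quotients meet $-C$, so compactness of $\tilde Y$ gives (2.1), as in [9, Theorem 3.12]. The points $y_k$ of Definition 3.3 lie in the closed set $F(x^0+tu)+C$, hence so does $y$.

$2^0$. Fix $x\in K$, $y^*\in F(x)$ and $T\in(0,1]$. Put $G(t)=F(x+t(x^0-x))$ and
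$$p(y)=\operatorname{dist}(y,-C)+\varepsilon\langle\theta,y\rangle,\qquad \psi(t)=\min_{y\in G(t)}p(y-y^*).$$
In case (i) take $\varepsilon=0$. In case (ii) take $\varepsilon>0$ and $\theta\in\operatorname{int}C'$. The function $p$ is sublinear and nondecreasing for $\le$. For $\delta>0$ let $S=\{t\in[0,T]\mid\psi(t)\le\delta t\}$. Then $0\in S$. Put $t=\sup S$.

We claim that $t\in S$. Take $t_k\in S$ with $t_k\to t$. There is a bounded sequence $y_k\in G(t_k)+C$ with $p(y_k-y^*)\le\delta t_k$. In case (i), take the points of $G(t_k)+C$ nearest to $y^*$. In case (ii), take minimizers in $G(t_k)$. Then $\langle\theta,y_k\rangle$ is bounded above, while $\langle\xi,y_k\rangle$ is bounded below for every $\xi$ near $\theta$, so the sequence is bounded. By inward closedness a cluster point lies in $G(t)+C$, and hence $\psi(t)\le\delta t$.

Suppose $t<T$, and let $y\in G(t)$ attain $\psi(t)$. The VI provides $h_k\to0^+$ and $z_k\to z\in-\tilde C$ with $y+h_kz_k\in G(t+h_k)$. In case (i) we choose $z$ as in (3.1). Now
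$$\psi(t+h_k)\le\psi(t)+h_k\,p(z_k).$$
If $z$ is finite, then $p(z_k)\to p(z)\le0$. If $z=v_\infty$, then eventually $z_k\in-C$ in case (i), and eventually $p(z_k)<0$ in case (ii), because $p(v)<0$. Thus $t+h_k\in S$ for large $k$, a contradiction.

Letting $\delta\to0$ gives $\psi(T)\le0$. In case (ii) we also let $\varepsilon\to0$. Since $G(T)$ is compact, $y^*\in G(T)+C$. □

**Remark 3.5.** The conjecture thus becomes true when inward closedness is added, and this condition is necessary for the a-IAR property. For pointed cones, (3.1) can then be relaxed to (2.1). For other cones it cannot. Indeed, let $0\ne c\in C\cap(-C)$, $e\in\operatorname{int}C$ and $F(x)=\{0,c\}-xe$ on $[0,1]$. The point $0$ solves (2.1) through the elements $(\pm c)_\infty$, but is not a set a-minimizer.

## 4 Quasiconvex functions near trade-off points

From now on $C$ is pointed, $\Omega\subset\mathbb R^n$ is open and convex, and $f:\Omega\to Y$ is continuous. Its Fréchet derivative, where it exists, is $\nabla f(x)$.

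**Definition 4.1.** A point $x^0\in\Omega$ is a *trade-off point* of $f$ if
$$x^0\in\operatorname{co}\{x\in\Omega\mid f(x)\notin f(x^0)+C\}.$$

This convex hull is open. By separation, $x^0$ fails to be a trade-off point exactly when it is an a-minimizer on $\Omega\cap H$ for some closed half-space $H$ with $x^0\in\partial H$.

For a linear map $M:\mathbb R^n\to Y$ we have
$$\operatorname{rank}M\ge2\ \Longrightarrow\ Mv\notin C\cup(-C)\ \text{ for some }v.\tag{4.1}$$
Indeed, the range of $M$ without the origin is connected and symmetric, so $C\setminus\{0\}$ and $-C\setminus\{0\}$ cannot cover it. In particular, every point where $\nabla f$ exists and has rank at least two is a trade-off point.

**Example 4.2.** Let $\Omega=(-1,1)^2$, $C=\mathbb R^2_+$ and $f(x)=(x_2+x_1^2)^3\,(2+x_1,\,2-x_1)$. The nontrivial level sets of the scalarizations are given by $x_2\le c(2+\kappa x_1)^{-1/3}-x_1^2$ with $|\kappa|\le1$ and $|c|<3$. The right side is concave, so $f$ is $*$-quasiconvex. Its components are not pseudoconvex, since $\nabla f=0$ on the parabola $x_2=-x_1^2$. All other points have a derivative of rank two and are trade-off points.

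We shall use two known theorems and two lemmas.

**Theorem 4.3.** *Let $V\subset\mathbb R^n$ be open and convex.*

$1^0$ (Chabrillac and Crouzeix [6]). *A real function on $V$ which is nonincreasing in all directions of a convex cone with nonempty interior is Fréchet differentiable almost everywhere.*

$2^0$ (Alberti [1]). *Let $g\in BV_{\rm loc}(V;\mathbb R^m)$, and let $Dg=M|Dg|$ be the polar decomposition of its distributional derivative. Then $M(x)$ has rank one almost everywhere with respect to the singular part of $|Dg|$.*

For a function in $W^{1,1}_{\rm loc}$ that is differentiable almost everywhere, the weak and the classical derivative agree almost everywhere [2].

**Lemma 4.4.** *Let $f$ be $*$-quasiconvex and differentiable at $x$, and put $M=\nabla f(x)$.*

$1^0$ *If $\xi\in C'$, $\xi\circ M=0$ and $\phi_\xi(x')<\phi_\xi(x)$, then $M(x'-x)\in-C$.*

$2^0$ *Let $z_1,z_3$ and $z_2\in[z_1,z_3]$ depend on $r$ and converge to $\bar z_1,\bar z_3$ and $\bar z_2=(1-\lambda)\bar z_1+\lambda\bar z_3$ as $r\to0^+$. If $M(\bar z_3-\bar z_1)\notin C\cup(-C)$, then there are $\lambda_r\in[0,1]$ with $\lambda_r\to\lambda$ such that, for small $r$,*
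$$f(x+rz_2)\le(1-\lambda_r)f(x+rz_1)+\lambda_rf(x+rz_3).$$

*Proof.* $1^0$. Let $\eta\in C'$. For small $\varepsilon>0$ the quasiconvex function $\phi_{\xi+\varepsilon\eta}$ is smaller at $x'$ than at $x$. Hence $0\ge\langle\xi+\varepsilon\eta,M(x'-x)\rangle=\varepsilon\langle\eta,M(x'-x)\rangle$.

$2^0$. Lemma 2.4 gives $\lambda_r$. Subtract $f(x)$, divide by $r$ and pass to the limit. Every cluster value $\lambda^*$ satisfies $(\lambda^*-\lambda)M(\bar z_3-\bar z_1)\in C$, so $\lambda^*=\lambda$. □

For $a\in C$ let $\omega(a)$ be the volume of the order interval $\{y\mid -a\le y\le a\}$. If $0\le a\le\lambda b$ with $\lambda>0$, then $\omega(a)\le\lambda^m\omega(b)$.

**Lemma 4.5.** *Let $b\in\operatorname{int}C$.*

$1^0$ *There is $\theta\in C'$ with $\langle\theta,b\rangle=1$ and $\langle\xi,c\rangle\le m\langle\xi,b\rangle\langle\theta,c\rangle$ for all $\xi\in C'$ and $c\in C$.*

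$2^0$ *If $0\le a\le b$ and $\langle\xi,a\rangle\le\varepsilon\langle\xi,b\rangle$ for some $\xi\in\Gamma$, then $\omega(a)\le m\varepsilon\,\omega(b)$.*

*Proof.* The case $m=1$ is trivial. For $m\geq2$ we use two classical facts on convex bodies [18].

$1^0$. Let $\theta$ be the centroid of the $(m-1)$-dimensional body $\{\xi\in C'\mid\langle\xi,b\rangle=1\}$. Together with $\xi$, this body contains $\theta-(\xi-\theta)/(m-1)$. Thus $m\theta-\xi\in C'$.

$2^0$. By the Brunn–Minkowski inequality, the largest section of the order interval of $b$ parallel to $\ker\xi$ is the central one. Let $A$ be its area and $H$ the Euclidean distance of $b$ from $\ker\xi$. The double cone over this section with vertices $\pm b$ gives $\omega(b)\ge2AH/m$. The order interval of $a$ lies in that of $b$, within distance $\varepsilon H$ of $\ker\xi$. So $\omega(a)\le2\varepsilon AH$. □

**Theorem 4.6** (regularity near a trade-off point). *Let $f$ be $*$-quasiconvex, and let $x^0$ be a trade-off point which is not a local w-minimizer of $f$ on $\Omega$. Then there is an open ball $V\subset\Omega$ centred at $x^0$ with the following properties.*

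$1^0$ *$f\in W^{1,1}_{\rm loc}(V;Y)$, and $f$ is differentiable almost everywhere in $V$.*

$2^0$ *No $\phi_\xi$, $\xi\in\Gamma$, is constant on a nonempty open subset of $V$.*

$3^0$ *For almost every $x\in V$ with $\nabla f(x)\ne0$, we have $\xi\circ\nabla f(x)\ne0$ for all $\xi\in\Gamma$ simultaneously.*

*Proof.* Assume $x^0=0$ and $f(0)=0$. Choose $p_1,\dots,p_l\in\Omega$ with $f(p_i)\notin C$ and $0\in\operatorname{co}\{p_1,\dots,p_l\}$. Choose $\eta_i\in\operatorname{int}C'$ with $\phi_{\eta_i}(p_i)<0$, and $d\in\Omega$ with $f(d)\in-\operatorname{int}C$.

By continuity there are $\rho>0$ and an open ball $V_0\subset B(0,\rho)\cap\Omega$ centred at $0$ such that, for all $x\in V_0$,
$$f(x')\in f(x)-\operatorname{int}C\ \text{ for }x'\in B(d,2\rho),\qquad \phi_{\eta_i}(x')<\phi_{\eta_i}(x)\ \text{ for }x'\in B(p_i,2\rho).$$
Here the balls of radius $2\rho$ lie in $\Omega$, and they are necessarily disjoint from $V_0$. Let $Q$ be the open convex cone generated by $B(d,\rho)$. Applying quasiconvexity on the segments $[x,x+u]$, with $u$ in $B(d,\rho)$ or $B(p_i,\rho)$, we obtain
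$$f(x')\le f(x)\quad\text{if }x,x'\in V_0\text{ and }x'-x\in Q,\tag{4.2}$$
$$\phi_{\eta_i}\text{ is nonincreasing on }V_0\text{ in every direction }u\in B(p_i,\rho).\tag{4.3}$$
Since $0$ is not a local w-minimizer, some $x^1\in V_0$ has $f(x^1)\in-\operatorname{int}C$. Let $V\subset V_0$ be a ball centred at $0$ such that $f(x^1)\in f(x)-\operatorname{int}C$ for all $x\in V$.

$1^0$. Let $\mathcal M$ be the closed cone of linear maps $M:\mathbb R^n\to Y$ with
$$Mu\in-C\ \text{ on }B(d,\rho),\qquad\langle\eta_i,Mu\rangle\le0\ \text{ on }B(p_i,\rho),\quad i=1,\dots,l.$$
*This cone contains no map of rank one.* Indeed, let $Mu=\langle\nu,u\rangle c$ with $\nu\neq0$ and $c\ne0$. The first condition forces $c\in C\cup(-C)$, and we may ass $c\in C$. Then $\langle\eta_i,c\rangle>0$, so the second condition gives $\langle\nu,p_i\rangle<0$ for all $i$. This contradicts $0\in\operatorname{co}\{p_1,\dots,p_l\}$.

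By (4.2), the distributional derivatives of each $\phi_\xi$, $\xi\in C'$, in $n$ independent directions are nonpositive measures. As $C'$ spans $Y^*$, we get $f\in BV_{\rm loc}(V_0;Y)$. By Theorem 4.3, $f$ is differentiable almost everywhere in $V_0$.

Properties (4.2) and (4.3), tested on countable dense sets of directions and functionals, show that the polar density of $Df$ lies in $\mathcal M$ almost everywhere for $|Df|$. By Alberti's theorem $Df$ has no singular part. Thus $f\in W^{1,1}_{\rm loc}(V_0;Y)$. Moreover, $\nabla f(x)\in\mathcal M$ wherever it exists in $V_0$.

$2^0$. Suppose $\phi_\xi=\gamma$ on a nonempty open subset of $V$. Consider the convex sets
$$U=\{x\in V_0\mid\phi_\xi(x)<\gamma\},\qquad W=\{x\in V_0\mid\phi_\xi(x)\le\gamma\}.$$
The open set $U$ contains $x^1$. A segment from the given open subset to $x^1$ lies in $\operatorname{int}W$ and crosses $\partial U$. Boundary points with a unique supporting hyperplane are dense in $\partial U$ [18]. Take such a point $p\in\operatorname{int}W$, with outer normal $\nu$. Then $\phi_\xi(p)=\gamma$, and
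$$\langle\nu,u\rangle>0\ \Longrightarrow\ p-tu\in U\ \text{ for small }t>0.\tag{4.4}$$

We first show that $f$ is constant on an open half-ball $H=\{x\in B(p,\delta)\mid\langle\nu,x-p\rangle>0\}$. For small $\delta$ we have $\phi_\xi=\gamma$ on $H$. At each point of differentiability $x\in H$, Lemma 4.4 therefore gives $\nabla f(x)(x'-x)\in-C$ for all $x'\in U$.

Suppose that such points with $\nabla f(x)\ne0$ accumulate at $p$. A limit of the normalized derivatives is a nonzero $M\in\mathcal M$ with $M(U-p)\subset-C$. By (4.4), $M$ maps a half-space into $-C$. Since $C$ is pointed, $M$ vanishes on $\nu^\perp$ and has rank one, which is impossible. Hence $\nabla f=0$ almost everywhere on $H$ for small $\delta$. Sobolev regularity and continuity give $f=f(p)$ on $H$.

Next, $\langle\nu,d\rangle<0$. Otherwise some $u\in B(d,\rho)$ has $\langle\nu,u\rangle>0$, and (4.2) and (4.4) give $\gamma\le\phi_\xi(p-tu)<\gamma$.

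Choose $i$ with $\langle\nu,p_i\rangle\ge0$, then $u\in B(p_i,\rho)$ with $\langle\nu,u\rangle>0$, and then $s>0$ with $\langle\nu,u+sd\rangle<0$. For small $t>0$ the point $x=p-tu$ lies in $U$, and $x-std\in H$. By (4.2), $f(p)-f(x)\in C$. By (4.3), $\langle\eta_i,f(p)-f(x)\rangle\le0$. Since $\eta_i\in\operatorname{int}C'$, we obtain $f(x)=f(p)$, contradicting $x\in U$.

$3^0$. Put $a(x,r)=f(x)-f(x+rd)$. For $r>0$ and $x,x+rd\in V$,
$$a(x,r)\in\operatorname{int}C.\tag{4.5}$$
Otherwise (4.2) would make some $\phi_\xi$, $\xi\in\Gamma$, constant near $x+rd/2$, contrary to $2^0$.

Suppose that the set $E$ of points $x\in V$ with $\nabla f(x)\ne0$ and $\xi\circ\nabla f(x)=0$ for some $\xi\in\Gamma$ has positive measure. On $E$ the derivative has rank at least two. By (4.1), scaling and approximation, each $x\in E$ admits a vector $v$ with rational coordinates such that
$$\nabla f(x)v,\quad\nabla f(x)(d+v),\quad\nabla f(x)(d-v)\ \notin\ C\cup(-C).\tag{4.6}$$
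By countability and Lusin's theorem, we may fix $v$ and replace $E$ by a compact subset of positive measure on which (4.6) holds and $\nabla f$ is continuous. We derive a contradiction in four steps.

**a)** *There is $\Lambda>1$ such that, for each $x\in E$ and all sufficiently small $r$,*
$$a(x,2r)\le\Lambda\,a(x,r).\tag{4.7}$$

Join $z_0=d$ to $z_{2N_0}=2d$ by the steps
$$z_{j+1}=z_j+\frac{d+(-1)^jv}{2N_0}.$$
Choose $N_0$ so large that all $z_j$ and all $2z_j-z_{j+1}$ lie in $Q$. For small $r$, the function $g(z)=f(x+rz)-f(x)$ is $\le0$ at these points. By (4.6) and Lemma 4.4 there are $\lambda_r\to\frac12$ with
$$g(z_j)\le(1-\lambda_r)\,g(2z_j-z_{j+1})+\lambda_r\,g(z_{j+1})\le\tfrac13\,g(z_{j+1}).$$
Thus (4.7) holds with $\Lambda=3^{2N_0}$.

**b)** *Let $x\in E$, $\xi\in\Gamma$, $\xi\circ\nabla f(x)=0$ and $h>0$. For all sufficiently small $r$,*
$$h\langle\xi,a(x,r)\rangle\le3\langle\xi,f(x+hrv)-f(x)\rangle.\tag{4.8}$$

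Put $\psi(z)=\phi_\xi(x+z)-\phi_\xi(x)$. By (4.5), the open convex set $\{\psi<0\}$ contains $rd$ for small $r>0$. Hence
$$J=\{s\in\mathbb R\mid\psi(r(d+sv))<0\text{ for some }r>0\}$$
is an open interval containing $0$. For $s\in J$ the inequality holds for all small $r>0$. By (4.6) and Lemma 4.4, $\psi\ge0$ along the lines spanned by $v$ and by $d+v$. So $\sigma=\sup J$ lies in $(0,1]$, and $\sigma\notin J$.

Take $s\in J$ with $\sigma-s<h/2$, and define $R>2$ by $h/R=h/2-(\sigma-s)$. Then
$$z:=d+\big(\sigma+\tfrac h2\big)v=\big(1-\tfrac1R\big)hv+\tfrac1R\,R(d+sv).$$
For small $r$ we have $\psi(rR(d+sv))<0\le\psi(rhv)$, so quasiconvexity gives $\psi(rz)\le\psi(rhv)$. Lemma 4.4, applied to the points $d$, $d+\sigma v$ and $z$, now yields
$$0\le\psi(r(d+\sigma v))\le(1-\lambda_r)\psi(rd)+\lambda_r\psi(rhv),$$
where $\lambda_r/(1-\lambda_r)\to2\sigma/h<3/h$. This proves (4.8).

We now fix the constants. Choose $L\ge2$ with $(L-1)d+sv\in Q$ for $|s|\le2$. Then choose $\varepsilon>0$, an integer $N$ and $h$ so that
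$$m\varepsilon\Lambda^{8mL}\le\tfrac12,\qquad N\ge8m/\varepsilon,\qquad h=\frac1{2N+2}.\tag{4.9}$$
Take $r_0>0$ so small that $E+[0,2r_0]d\subset V$. Let $G$ be the set of $x\in E$ such that, for every $r\in(0,r_0]$, inequality (4.7) holds and (4.8) holds for some $\xi\in\Gamma$ with $\xi\circ\nabla f(x)=0$. This set is compact. By a) and b) it has positive measure when $r_0$ is small, and we fix such an $r_0$.

By the theorems of Fubini and Lebesgue, almost every $x\in G$ is a point of linear density one of $G\cap(x+\mathbb Rv)$. Let $G^*$ be the set of these points, and put
$$b(x,r)=f(x-Lrd)-f(x+Lrd).$$

**c)** *For each $x\in G^*$ and all sufficiently small $r$, there is $y\in G\cap[x,x+rv]$ with*
$$\omega(a(y,r))\le m\varepsilon\,\omega(b(x,r)).\tag{4.10}$$

Write $b=b(x,r)\in\operatorname{int}C$. By (4.2) and the choice of $L$, the difference of any two values
$$f(x+r(sv+td)),\qquad|s|\le2,\quad0\le t\le1,$$
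lies between $-b$ and $b$.

By density, choose $y_j=x+rs_jv\in G$ for $j=1,\dots,N$, with $s_j\to j/(N+1)$ as $r\to0^+$. Let $\xi_j$ be a functional attached to $y_j$ and $r$ by the definition of $G$, rescaled so that $\langle\xi_j,b\rangle=1$. For small $r$ consider the partition
$$-1<s_1<s_1+h<s_2<\dots<s_N<s_N+h<2.$$
Let $\Delta_0,\dots,\Delta_{2N}$ be the increments of $s\mapsto f(x+rsv)$ over its intervals, and let $\ell_0,\dots,\ell_{2N}$ be the limits of their lengths.

Lemma 4.4, applied at $x$ to three consecutive points of the partition, gives $(1-\lambda_i)\Delta_{i-1}\le\lambda_i\Delta_i$ with $\lambda_i\to\ell_{i-1}/(\ell_{i-1}+\ell_i)$. Put $\tau_0=\ell_0$ and $\tau_i=\tau_{i-1}(1-\lambda_i)/\lambda_i$. Then $\tau_i\to\ell_i$ and
$$\frac{\Delta_0}{\tau_0}\le\frac{\Delta_1}{\tau_1}\le\dots\le\frac{\Delta_{2N}}{\tau_{2N}}.$$
Let $c_j=\Delta_{2j-1}/\tau_{2j-1}-\Delta_{2j-2}/\tau_{2j-2}\in C$ be the jump of these slopes at $s_j$. Since $\ell_0>1$ and $\ell_{2N}>1$, for small $r$ we have
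$$\sum_{j=1}^Nc_j\le\frac{\Delta_{2N}}{\tau_{2N}}-\frac{\Delta_0}{\tau_0}\le2b.$$

By (4.6) and Lemma 4.4, $y_j$ minimizes $\phi_{\xi_j}$ on the line $x+\mathbb Rv$. Thus $\langle\xi_j,\Delta_{2j-2}\rangle\le0$. Together with (4.8) and $\tau_{2j-1}\to h$, this gives $\langle\xi_j,a(y_j,r)\rangle\le4\langle\xi_j,c_j\rangle$ for small $r$. With $\theta$ from Lemma 4.5,
$$\sum_{j=1}^N\langle\xi_j,a(y_j,r)\rangle\le4m\sum_{j=1}^N\langle\theta,c_j\rangle\le8m.$$
By (4.9), one term on the left is at most $\varepsilon$. Since $0\le a(y_j,r)\le b$, Lemma 4.5 gives (4.10).

**d)** *The estimates (4.7) and (4.10) are incompatible.*

Some line $\bar x+\mathbb Rd$ meets $G^*$ in a set of positive length. Hence there are $r_1>0$ and a set $T\subset\mathbb R$ of positive outer measure such that, for all $t\in T$, the point $\bar x+td$ lies in $G^*$ and c) applies to it for all $r<r_1$. Choose an interval $I$ of length $|I|\le r_0/2$ in which $T$ has outer measure at least $|I|/2$.

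For small $r$ take a maximal subset $t_1<\dots<t_q$ of $T\cap I$ with gaps at least $2Lr$. Write $t_{i+1}-t_i=g_ir$. The intervals of radius $2Lr$ around the $t_i$ cover $T\cap I$, so
$$q\ge\frac{|I|}{8Lr},\qquad\sum_{i=1}^{q-1}g_i\le\frac{|I|}r\le8Lq.\tag{4.11}$$
Put $x_i=\bar x+t_id$, and let $y_i\in G\cap[x_i,x_i+rv]$ be given by c). Since $g_i\ge2L$, both vectors
$$(x_{i+1}-Lrd)-y_i\qquad\text{and}\qquad(y_i+2g_ird)-(x_{i+1}+Lrd)$$
belong to $Q$. Therefore
$$b(x_{i+1},r)\le a(y_i,2g_ir)\le\Lambda^{g_i}a(y_i,r).$$
The first inequality is (4.2). The second uses (4.7) $\lceil\log_2(2g_i)\rceil\le g_i$ times, at radii not exceeding $2|I|\le r_0$. With (4.10) we obtain
$$\omega(a(y_{i+1},r))\le m\varepsilon\,\Lambda^{mg_i}\,\omega(a(y_i,r)).$$
Multiplying these inequalities and using (4.9) and (4.11) gives
$$\omega(a(y_q,r))\le(m\varepsilon)^{-1}\,2^{-|I|/(8Lr)}\,\omega(a(y_1,r)).\tag{4.12}$$

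On the other hand, the vectors $a(y,r_0)$, $y\in G$, form a compact subset of $\operatorname{int}C$. Iterating (4.7) gives
$$\Lambda^{-1}(r/r_0)^{\log_2\Lambda}\,a(y,r_0)\le a(y,r)\le a(y,r_0),\qquad y\in G,\quad 0<r\le r_0.$$
So the left side of (4.12) is at least a fixed positive multiple of $r^{m\log_2\Lambda}$, while the right side is exponentially small in $1/r$. This contradiction proves $3^0$. □

## 5 Vector VI and w-minimizers

**Theorem 5.1** (MVP for w-vi). *Let $C$ be pointed, let $\Omega\subset\mathbb R^n$ be open and convex, and let $K\subset\Omega$ be convex with nonempty interior. Let $f:\Omega\to Y$ be continuous and $*$-quasiconvex, and let $x^0\in K$ be a trade-off point of $f$.*

$1^0$ *(Local MVP). The point $x^0$ is a local solution of (2.2) if and only if it is a local w-minimizer of $f$ on $K$.*

$2^0$ *(Global MVP). If, in addition, all $\phi_\xi$ with $\xi\in\operatorname{extd}C'$ are semistrictly quasiconvex, then $x^0$ solves (2.2) if and only if it is a w-minimizer of $f$ on $K$.*

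*Proof.* Suppose first that (2.2) fails at $x$. Since $\operatorname{int}\tilde C$ is open, $f(x+t(x^0-x))-f(x)\in\operatorname{int}C$ for some $t\in(0,1)$. Quasiconvexity gives $\phi_\xi(x^0)>\phi_\xi(x)$ for all $\xi\in\Gamma$, so $f(x)\in f(x^0)-\operatorname{int}C$. This proves both "if" assertions.

$1^0$. Suppose that $x^0$ is not a local w-minimizer on $K$. Then it is not one on $\Omega$, and Theorem 4.6 provides a ball $V$. Since $\operatorname{int}K$ is dense in $K$, there is an open ball $B\subset K$ with $f(B)\subset f(x)-\operatorname{int}C$ for all $x$ near $x^0$.

For small $t>0$, the ball $B_t=x^0+t(B-x^0)$ lies in $K\cap V$. By Theorem 4.6, $f$ is a nonconstant Sobolev function on $B_t$, so $\nabla f\ne0$ on a subset of positive measure. The same theorem then gives a point $x=x^0+t(x'-x^0)$, $x'\in B$, with $\xi\circ\nabla f(x)\ne0$ for all $\xi\in\Gamma$.

We conclude by the usual argument at a nonstationary point [12]. By quasiconvexity, the nonconstant affine function $z\mapsto\langle\xi,\nabla f(x)(z-x)\rangle$ is nonpositive on the open ball $B$. Hence it is negative at $x'$. Consequently
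$$\nabla f(x)(x^0-x)=-\frac t{1-t}\,\nabla f(x)(x'-x)\in\operatorname{int}C.$$
Thus (2.2) fails at points of $K$ arbitrarily close to $x^0$.

$2^0$. If $x\in K$ and $f(x)\in f(x^0)-\operatorname{int}C$, semistrict quasiconvexity gives the same inclusion on the open segment between $x^0$ and $x$. So local w-minimizers are global, and $1^0$ applies. □

For many non-polyhedral cones, convex level sets are enough.

**Corollary 5.2.** *If $C$ is pointed and $\Gamma$ has no one-dimensional face, then Theorem 5.1 holds with "$C$-quasiconvex" in place of "$*$-quasiconvex".*

*Proof.* Let $f$ be $C$-quasiconvex and suppose that $\phi_\xi$ is not quasiconvex for some $\xi\in\Gamma$. Then there is $x\in[x^1,x^2]$ such that $\xi$ is positive on $y^i=f(x)-f(x^i)$ for $i=1,2$.

On the slice $\{\eta\in\Gamma\mid\langle\eta,y^1\rangle=\langle\xi,y^1\rangle\}$, the function $\langle\cdot,y^2\rangle$ attains its maximum at an extreme point $\eta$ of the slice. The face of $\Gamma$ containing $\eta$ in its relative interior has dimension at most one, so it is a point. Thus $\eta\in\operatorname{extd}C'$ is positive on $y^1$ and $y^2$, contrary to Theorem 2.3. Hence $f$ is $*$-quasiconvex. □

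For the semidefinite cone, this last argument is a form of Yuan's lemma [21]. The following examples show the role of the hypotheses.

**Example 5.3.** The trade-off condition cannot be omitted for any pointed cone with $m\ge2$. The construction adapts [9, Example 4.6].

Choose a basis $c_0,\dots,c_{m-1}$ of $Y$ in $\partial C$. Let $\beta_j\ge0$ be nonzero smooth functions supported in $(-1/j,-1/(j+1))$, so small that
$$f(x)=\int_0^x\sum_{j\ge1}\beta_j(s)\,c_{j\bmod m}\,ds$$
is smooth on $K=\Omega=\mathbb R$. Every $\phi_\xi$, $\xi\in C'$, is nondecreasing, so $f$ is $*$-quasiconvex. The derivative always lies in $\partial C$, so $0$ solves (2.2). Yet $f(x)\in f(0)-\operatorname{int}C$ for all $x<0$.

Semistrict quasiconvexity does not replace the trade-off condition. In the semidefinite order, all nonzero positive scalarizations of
$$f(x)=\begin{pmatrix}x&x^2/2\\x^2/2&x^3/3\end{pmatrix}$$
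are strictly increasing. The derivative is always a singular matrix, so every point of $\mathbb R$ solves (2.2), although none is a local w-minimizer.

**Example 5.4.** The conclusion of Corollary 5.2 fails for every pointed cone of the form $C=C_1\times C_2$ with nonzero factors, and in particular for $\mathbb R^m_+$, $m\ge2$.

We use a standard category argument in the complete space of continuous nondecreasing functions on $[-1,1]$. Let $\mathcal G_k$ consist of those $g$ for which some $s\in[-1,0]$ satisfies
$$h/k\le g(s+h)-g(s)\le kh\quad\text{for all }0\le h\le1/k.$$
This set is closed. It is nowhere dense, since it misses the dense set of piecewise linear functions whose slopes are all either zero or greater than $k$. The functions constant on a given rational interval also form a closed nowhere dense set. Baire's theorem gives a strictly increasing continuous $g$ whose right difference quotients have $0$ or $+\infty$ as a cluster value at every $s\in[-1,0]$.

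Take $e_i\in\operatorname{int}C_i$, $K=\Omega=(-1,1)^2$ and
$$f(x)=(g(x_1)e_1,\ x_2e_2).$$
This function is continuous and $C$-quasiconvex, and its extreme scalarizations are semistrictly quasiconvex. The points $\pm(\frac12,-\frac12)$ show that $0$ is a trade-off point. It is not a local w-minimizer.

Nevertheless $0$ solves (2.2). If $x_1\ge0$, no difference quotient toward $0$ lies in $\operatorname{int}C$. If $x_1<0$, then $f'(x,-x)$ contains $(0,-x_2e_2)$ or $(e_1,0)_\infty$, and neither belongs to $\operatorname{int}\tilde C$.

**Corollary 5.5.** *Let $C$ be a symmetric cone. Theorem 5.1 holds with "$C$-quasiconvex" in place of "$*$-quasiconvex", for all $n$, if and only if $C$ is irreducible. In particular, it holds for the real and Hermitian positive semidefinite cones and for the Lorentz cones of dimension at least three.*

*Proof.* A symmetric cone is self-dual. The nonzero faces of an irreducible one are again irreducible symmetric cones, and no such cone has dimension two [14, Chapters IV and V]. So Corollary 5.2 applies. Reducible cones are covered by Example 5.4. □

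## 6 List of Abbreviations

MVP: Minty variational principle
VI: variational inequality
a-VI, w-vi: the inequalities (2.1) and (2.2)
IAR: increasing along rays
svf: set-valued function
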